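# The Uniform Error of the k-N-N Local Linear Conditional Density Estimator: A Design-Free Bound and an Exact Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the local linear k-nearest neighbors (L-L-k-N-N) estimator of the conditional density of a scalar response given a functional covariate, built from independent observations. Its error, taken uniformly in the two numbers of neighbors (UNN), was known through an upper bound at one curve, for regularly varying small-ball probabilities. Under a Hölder condition on the model, we first prove a finite-sample bound that holds for every covariate distribution. We then determine the limit law of the UNN error. Once the smoothing bias is removed, the studentized error, maximized over the response value, both numbers of neighbors and a finite set of curves, has a Gumbel limit with observable normalizing constants. This requires positive densities, a Lipschitz response kernel and explicit conditions on the weights. On stated ranges of numbers of neighbors, we verify these conditions at one curve for regularly varying and for infinite-dimensional Gaussian designs, and at polynomially many curves for Ahlfors regular designs. We deduce the exact constant in the stochastic term of the known rate, and confidence bands valid for any data-driven choice in these ranges.

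## 1. Introduction

Nonparametric methods have a central place in functional data analysis [2]. Their smoothing parameters are nearly always chosen from the data, so their theory has to be uniform in these parameters. This paper concerns the estimator of Almanjahie, Kaid, Laksaci and Rachdi [1]. It fits a local linear (L-L) model to the $k$ nearest curves and smooths the response over its $l$ nearest values. At a fixed curve $x$, Theorem 1 of [1] states that

$$\max_{k_1\le k\le k_2}\max_{l_1\le l\le l_2}\sup_{y\in S}|\tilde f_{k,l}(y|x)-f(y|x)|=O\Big(\zeta_x^{-1}\big(\tfrac{k_2}n\big)^{\beta_1}+\big(\tfrac{l_2}n\big)^{\beta_2}\Big)+O_{a.co.}\Big(\sqrt{\tfrac{n\log n}{k_1l_1}}\Big).\tag{1}$$

Here $\zeta_x$ is the small-ball probability, $\beta_1,\beta_2$ are Hölder exponents, and a.co. denotes almost complete convergence. The bound does not tell whether its last term is attained, and it cannot calibrate a confidence band. Its assumptions also exclude infinite-dimensional Gaussian covariates. The asymptotic distribution of the estimator is listed as open in [1].

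### 1.1. Related Works

On the functional side, L-L fitting in a semi-metric space was developed in [3] and applied to conditional densities in [4]. UNN consistency was established in [5] for local constant estimators, and later for conditional U-statistics [6] and L-L expectiles [7]. Uniform rates for L-L estimators with dependent curves appear in [8]. All these uniform results are upper bounds. We know of no exact constant or limit law for the UNN error of a functional conditional density estimator.

More is known for vector covariates. Portier [9] gives finite-sample bounds for nearest neighbor processes, and Varron and Van Keilegom [10] give exact uniform-in-bandwidth constants for kernel estimators. Gumbel limits go back to Bickel and Rosenblatt [11], who maximize over the location. Armstrong and Kolesár [12] maximize over the bandwidth at one point, and Armstrong and Chan [13] over both, for the uniform kernel. Chernozhukov, Chetverikov and Kato [14] obtain bands by Gaussian approximation, without identifying a limit law.

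We borrow the Gaussian approximation of [15], the chaining and blocking arguments of Gaussian extreme value theory [16], and Aldous's harmonic mean formula [17]. The form of Lemma 4 is suggested by Taylor's Gaussian kinematic formula [18]. The use of Gamma variation for Gaussian small balls is due to Mas [19].

### 1.2. Contribution

Theorem 1 bounds the error for each pair $(k,l)$ by observable quantities, simultaneously over the pairs. It needs no small-ball or entropy assumption. Under the design condition of [1], and with a marginal density bounded above and below near $S$, it yields (1) with each pair receiving its own rate.

Theorem 2 is the main result. Under Assumptions 1–4, it gives the limit law of the studentized stochastic error maximized over $(x,k,l,y)$, with $x$ in a finite set. The difficulty is that the L-L weights are random, signed and possibly irregular in $x$ and $k$. They need not generate a limiting Gaussian field to which classical extreme value theorems apply. We show that their whole effect passes through one Gaussian tail function, which can be computed from the covariates.

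### 1.3. Organization

Section 2 introduces the estimator and the assumptions. Section 3 contains the theorems, and Section 4 their consequences. Section 5 concludes, and Section 6 proves the intermediate results.

## 2. Methodology: Notation and Background

### 2.1. Model and Estimator

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$, where $\mathcal F$ carries a measurable semi-metric $d$ satisfying the triangle inequality. We call $(X_1,\dots,X_n)$ the *design*. Let $f(\cdot|x)$ be the conditional density of $Y$ and $g$ its marginal density. Put $f_i=f(\cdot|X_i)$, $\zeta_x(r)=P(d(x,X)\le r)$ and $\zeta_x^{-1}(v)=\inf\{r:\zeta_x(r)\ge v\}$. The set $S$ is a compact interval with nonempty interior. The letters $c,C$ denote positive constants.

When one curve $x$ is under discussion, we number the observations so that the distances $D_i=d(x,X_i)$ increase, breaking ties by the original index. Put $h_k=h_k(x)=D_k$. For $l\ge2$, let $b_l(y)$ be the $l$-th smallest of the $|Y_i-y|$.

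Let $H$ be a kernel of bounded variation, supported in $[-1,1]$, with $\int H=1$. The estimator is

$$\tilde f_{k,l}(y|x)=\sum_{i}w_i\,\frac1{b_l(y)}H\Big(\frac{y-Y_i}{b_l(y)}\Big),\qquad w=w_{x,k}\in\mathbb R^n .\tag{2}$$

Given a kernel $K\ge0$ on $[0,1]$, the L-L weights vanish for $i>k$ and otherwise equal

$$w_i=p_i\Big(1+\frac{\bar D(\bar D-D_i)}{s_D^2}\Big),\qquad p_i=\frac{K(D_i/h_k)}{\sum_{j\le k}K(D_j/h_k)} .\tag{3}$$

Here $\bar D$ and $s_D^2$ are the mean and variance of the $D_i$ under $(p_i)$. If (3) is undefined, we take $w_i=1/k$. The estimator of [1] is the case $H=K$.

Theorems 1 and 2 hold for **any** weights that are functions of the design, sum to one, and vanish outside the $k$ nearest curves. For such weights, set

$$V_s(w)=\sum_{j\le k}j^s|w_j-w_{j+1}|,\qquad w_{k+1}=0 .$$

Finally, let

$$\bar f_{k,l}(y|x)=\sum_iw_i\int H(z)\,f_i\big(y-zb_l(y)\big)\,dz .$$

We call $\bar f-f$ the bias and $\tilde f-\bar f$ the stochastic error.

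### 2.2. Functional Framework: Assumptions

Fix a set $\mathcal C\subset\mathcal F$.

**Assumption 1 (Regularity Condition).** There are $r_0,C_0>0$ and $\beta_1,\beta_2\in(0,1]$ such that, for $x\in\mathcal C$, $d(x,x')\le r_0$ and $y,y'\in\mathbb R$,
$$|f(y'|x')-f(y|x)|\le C_0\big(d(x,x')^{\beta_1}+|y-y'|^{\beta_2}\big).$$

The densities $f(\cdot|x')$ concerned are then uniformly bounded. Moreover, when $h_k\le r_0$,
$$|\bar f_{k,l}(y|x)-f(y|x)|\le B_{k,l}(y|x):=C_0\|H\|_1\Big(\sum_i|w_i|D_i^{\beta_1}+b_l(y)^{\beta_2}\Big).\tag{4}$$

The other assumptions are needed for the limit law.

**Assumption 2 (Response Condition).** $H$ is Lipschitz on $\mathbb R$, $\inf_{x\in\mathcal C,y\in S}f(y|x)>0$, and $g$ is continuous and positive near $S$.

Let $\mathcal C_n\subset\mathcal C$ be a set of at most $N_n$ curves. It may depend on the design. Let $k_1\le k_2\le n$ and $l_1\le l_2$ be deterministic sequences with $k_2\ge2$. Put
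$$\mathcal E_n=\Big\{\frac{w_{x,k}}{\|w_{x,k}\|_2}:x\in\mathcal C_n,\ k_1\le k\le k_2\Big\},\qquad L_n=\log(k_2N_n),\qquad\Lambda_n=\log\frac n{l_1}.$$
The coordinates of these vectors are indexed by the original sample. For a standard Gaussian vector $\xi\in\mathbb R^n$, the *width* of a set $\mathcal E$ is $E_\xi\max_{e\in\mathcal E}|\langle e,\xi\rangle|$.

In the next two assumptions, $\eta_n\to0$ is a deterministic sequence, and the inequalities are required with probability tending to one.

**Assumption 3 (Smoothing Parameter Condition).** We have $\liminf l_2/l_1>1$. With
$$\varepsilon_n^2=\frac n{l_1}\max_{e\in\mathcal E_n}\|e\|_\infty^2,\qquad\Delta_n=\max_{x\in\mathcal C_n}h_{k_2}(x)^{\beta_1}+\Big(\frac{l_2}n\Big)^{\beta_2},$$
we have $\varepsilon_n^2L_n^5\le\eta_n$ and $\Delta_nL_n^2\le\eta_n$.

Since $\|e\|_\infty^2\ge1/k_2$, this assumption implies
$$l_2/n\to0,\qquad n/l_1=o(k_2),\qquad l_1/\max(L_n,\log n)^5\to\infty .\tag{5}$$

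**Assumption 4 (Weight Condition).** $\mathcal E_n$ contains $m_n\ge1$ pairwise orthogonal vectors and is a union of $J_n$ sets of width at most $\mu_n$, where
$$\mu_n^2\le\eta_n\Lambda_n,\qquad\log J_n\le\log m_n+\eta_n\Lambda_n,\qquad\log m_n\le C\Lambda_n .$$

Assumptions 3 and 4 involve the covariates only through observed quantities. We verify them for the L-L weights in three settings.

**(a) Regular variation.** Here $\mathcal C_n=\{x\}$, and $\zeta_x(sr)/\zeta_x(r)\to s^\gamma$ as $r\to0$, with $0<\gamma<\infty$. The kernel $K$ has bounded variation and $\int K>0$.

Assumption 1 of [1] implies this condition on $\zeta_x$. The limit postulated there is monotone and multiplicative, and the two inequalities imposed there exclude $\gamma=\infty$ and $\gamma=0$. Put $\lambda_k=1$ and
$$c_K=\frac{E[K(\rho)^2(\nu_2-\nu_1\rho)^2]}{(\nu_0\nu_2-\nu_1^2)^2},\qquad\nu_j=E[K(\rho)\rho^j],\qquad P(\rho\le s)=s^\gamma\ \text{ on }[0,1].$$

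**(b) Gamma variation.** Here $\mathcal C_n=\{x\}$, and $\zeta_x$ is continuous on $\mathbb R$ and positive on $(0,\infty)$. For some Borel function $a>0$, the ratio $\zeta_x(r-va(r))/\zeta_x(r)$ tends to $e^{-v}$ for each $v\ge0$ as $r\to0$, and is at most $Ce^{-cv}$ for small $r$. The kernel is $K(s)=(1-s)^pK_0(s)$, with $p\ge0$ and $K_0$ positive and Lipschitz. Put
$$\lambda_k=h_k/a(h_k),\qquad c_K=\Gamma(2p+1)/\Gamma(p+1)^2 .$$

**(c) Many curves.** Here $cr^\gamma\le\zeta_x(r)\le Cr^\gamma$ for all $x\in\mathcal C$ and $r\le r_0$, with $\gamma>0$, and $N_n\le n^C$. The kernel $K$ is Lipschitz and positive on $[0,1)$, with $K(1)=0$. If $X\in\mathcal C$ almost surely, $\mathcal C_n$ may be the set of all sample curves.

**Proposition 1.** *Consider the weights (3).*

1. *Let $k_1\to\infty$ and $k_2/n\to0$. In (a) and (b), $k\|w_{x,k}\|_2^2/\lambda_k^2\to c_K$ in probability, uniformly in $k\in[k_1,k_2]$. In (a), for large $n$ and outside an event of probability $Ce^{-ck_1}$, all these $k$ satisfy $h_k\le C\zeta_x^{-1}(k/n)$ and $V_0(w_{x,k})\le C/k$.*

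2. *Let $\liminf l_2/l_1>1$. In (a) and (c), Assumptions 3 and 4 hold if, for some $\epsilon>0$,*
$$k_2,l_2\le n^{1-\epsilon},\qquad k_1l_1/(n\log^5n)\to\infty .\tag{6}$$
*In (b), they hold if $k_1\to\infty$ and, for some $\epsilon>0$,*
$$k_2\le k_1^{1/\epsilon},\qquad k_1^{\epsilon}\le n/l_2\le n/l_1\le k_1^{1-\epsilon},\qquad\zeta_x^{-1}(2k_2/n)^{\beta_1}\log^2k_2\to0 .\tag{7}$$
*In (a) and (b), one can take $m_n=1$.*

3. *The condition on $\zeta_x$ in (b) holds if $X$ is Gaussian in a separable Hilbert space with covariance of infinite rank, $d$ is the norm distance, and $x$ is in the support of $X$.*

Condition (7) can always be met by letting $k_1$ and $k_2$ grow slowly enough.

## 3. Main Results and Proofs

**Theorem 1.** *Under Assumption 1, let $x\in\mathcal C$ and $t\ge1$. Given the design, the following holds with probability at least $1-e^{-t}$. For all $k$ with $h_k\le r_0$, all $l\ge2$ and all $y\in S$ with $b=b_l(y)\le1$,*
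$$|\tilde f_{k,l}(y|x)-f(y|x)|\le B_{k,l}(y|x)+C\Big(V_{1/2}(w_{x,k})\sqrt{\frac Lb}+V_0(w_{x,k})\frac Lb\Big),$$
*where $L=t+\log(1/b)+\log\log3k$. The constant $C$ depends only on $H$, $S$ and the constants of Assumption 1.*

For the limit law, let $\hat f$ be the estimator (2) with $l=l_2$ and equal weights on the $k_2$ nearest curves. Define
$$\hat\sigma_{k,l}^2(y|x)=\frac{\|w_{x,k}\|_2^2\,\|H\|_2^2\,|\hat f(y|x)|}{b_l(y)},\qquad T_n=\max_{x\in\mathcal C_n}\max_{k_1\le k\le k_2}\max_{l_1\le l\le l_2}\sup_{y\in S}\frac{|\tilde f_{k,l}(y|x)-\bar f_{k,l}(y|x)|}{\hat\sigma_{k,l}(y|x)} .$$

Let $\Sigma$ be the Gram matrix in $L^2(\mathbb R)$ of $H'(z)/\|H\|_2$ and $-(H(z)/2+zH'(z))/\|H\|_2$, and put $c_H=\sqrt{\det\Sigma}$. For the Epanechnikov kernel, $c_H=5/\sqrt8$. Set
$$\Psi_n(u)=P_\xi\Big(\max_{e\in\mathcal E_n}|\langle e,\xi\rangle|>u\Big),\qquad A_n=\frac{c_H}\pi\,\#\{i:Y_i\in S\}\Big(\frac1{l_1}-\frac1{l_2}\Big).$$
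Define the quantiles $v_n$ and $u_n$ by
$$\Psi_n(v_n)=l_1/n,\qquad\Psi_n(u_n)=1/(A_nv_n^2).$$
They are well defined with probability tending to one, and depend only on the data.

**Theorem 2.** *Under Assumptions 1–4, for every $t\in\mathbb R$,*
$$P\big(v_n(T_n-u_n)\le t\big)\longrightarrow\exp(-e^{-t}).$$
*Moreover, $T_n$, $u_n$ and $v_n$ are all equal to $(1+o_P(1))\sqrt{2\log(m_nn/l_1)}$.*

Both proofs rest on the lemmas stated at the end of this section.

**Proof of Theorem 1.** Put
$$S_j(y,b)=\sum_{i\le j}\Big\{H\Big(\frac{y-Y_i}b\Big)-\int H\Big(\frac{y-z}b\Big)f_i(z)\,dz\Big\}.$$
Summation by parts gives $\tilde f_{k,l}-\bar f_{k,l}=b^{-1}\sum_{j\le k}(w_j-w_{j+1})S_j(y,b)$ at $b=b_l(y)$. Lemma 1 is uniform in $b$, so it applies at this random value. Combine it with (4). □

For Theorem 2, write $\theta=(y,b)$ and $\psi_\theta(z)=b^{-1/2}H((y-z)/b)/\|H\|_2$. Define
$$M^*(\theta)=\max_{x\in\mathcal C_n,\,k_1\le k\le k_2}\frac{\big|\sum_iw_{x,k,i}\{\psi_\theta(Y_i)-\int\psi_\theta f_i\}\big|}{\|w_{x,k}\|_2\,f(y|x)^{1/2}} .$$
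Its Gaussian counterpart is
$$M(\theta)=\max_{e\in\mathcal E_n}|\langle e,\xi(\theta)\rangle|,\qquad\xi_i(\theta)=\int\psi_\theta\,dW_i,$$
where the $W_i$ are independent white noises and we take continuous versions. Thus $P(M(\theta)>u)=\Psi_n(u)$ for each $\theta$.

Put $b_l^*(y)=l/(2ng(y))$. Let $A_n^0$ and $u_n^0$ be defined as $A_n$ and $u_n$, with $nP(Y\in S)$ in place of the count. For a deterministic sequence $c_n\to1$ with $c_n\ge1$, define the regions
$$R_n^\pm=\{(y,b):y\in S,\ c_n^{\mp1}b^*_{l_1}(y)\le b\le c_n^{\pm1}b^*_{l_2}(y)\}.$$
We call a sequence of levels $u\to\infty$ *regular* if
$$\Psi_n(u)\le e^{-cu^2}\quad\text{and}\quad\Psi_n(u+z/u)/\Psi_n(u)\to e^{-z}\ \text{ for all }z\in\mathbb R.\tag{8}$$
By monotonicity, this convergence is locally uniform in $z$.

**Proof of Theorem 2.** Fix a sequence of designs satisfying the inequalities in Assumptions 3 and 4. By Lemma 3, $v_n$ and $u_n^0$ are regular and equivalent to $\sqrt{2\log(m_nn/l_1)}$. In particular, $v_n^2=O(\Lambda_n)=O(L_n)$.

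The level $u=u_n^0+t/v_n$ is regular too, and $A_n^0u^2\Psi_n(u)\to e^{-t}$. Lemma 5 shows that $v_n(\sup_{R_n^\pm}M-u_n^0)$ has the Gumbel limit. Lemma 6 transfers this limit to $M^*$. Since the sequence of designs was arbitrary, these conclusions also hold unconditionally.

Let $T_n^0=\max_l\sup_yM^*(y,b_l(y))$. This is $T_n$ with $f$ in place of $\hat f$. Choose $c_n$ as in Lemma 2. With probability tending to one, all points $(y,b_l(y))$ lie in $R_n^+$, and each $(y,b)\in R_n^-$ is within $C\log n/n$ of one of them with the same $y$. By (9) below,
$$\sup_{R_n^-}M^*-o_P(1/v_n)\le T_n^0\le\sup_{R_n^+}M^* .$$
Hence $v_n(T_n^0-u_n^0)$ has the Gumbel limit.

Now apply Theorem 1 to $\hat f$ at each $x\in\mathcal C_n$, with $t=2L_n$. For equal weights, $V_s=k_2^{s-1}$. With Lemma 2 and Assumption 3, we obtain
$$\max_x\sup_y|\hat f-f|=O_P(\Delta_n+\varepsilon_n\sqrt{L_n})=o_P(L_n^{-2}).$$
Thus $T_n-T_n^0=o_P(1/v_n)$. Finally, $A_n/A_n^0\to1$ in probability, so (8) gives $u_n-u_n^0=o_P(1/v_n)$. □

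**Lemma 1.** *In the setting of Theorem 1, with conditional probability at least $1-e^{-t}$,*
$$|S_j(y,b)|\le C\big(\sqrt{jbL}+L\big),\qquad L=t+\log(1/b)+\log\log3j,$$
*for all $j$ with $D_j\le r_0$, all $y\in S$ and all $b\in(0,1]$.*

**Lemma 2.** *Suppose that $c\le g\le C$ near $S$, $l_1/\log n\to\infty$ and $l_2/n\to0$. For large $n$, with probability at least $1-n^{-2}$,*
$$cl/n\le b_l(y)\le Cl/n,\qquad b_{l+1}(y)-b_l(y)\le C\log n/n$$
*for all $y\in S$ and $l\in[l_1,l_2]$. If $g$ is continuous, we also have $c_n^{-1}\le b_l(y)/b_l^*(y)\le c_n$ on this event, for some deterministic $c_n\to1$.*

In Lemmas 3–6, Assumptions 1 and 2 are in force, and the designs form a fixed sequence satisfying the inequalities in Assumptions 3 and 4.

**Lemma 3.** *If $\log\Psi_n(u)\sim-\Lambda_n$, then $u$ is regular and $u^2\sim2\log(m_nn/l_1)$.*

**Lemma 4.** *Let $\Theta=[0,T]\times[q,Q]$ be fixed, with $T>0$ and $0<q<Q$. If $u$ is regular, then*
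$$P\Big(\sup_\Theta M>u\Big)\sim\frac{c_H}{2\pi}\,T\Big(\frac1q-\frac1Q\Big)u^2\Psi_n(u).$$

**Lemma 5.** *If $u$ is regular and $A_n^0u^2\Psi_n(u)\to\tau\in(0,\infty)$, then $P(\sup_{R_n^\pm}M\le u)\to e^{-\tau}$.*

**Lemma 6.** *For either choice of sign, $\sup_{R_n^\pm}M^*$ and $\sup_{R_n^\pm}M$ differ by $o_P(L_n^{-1/2})$ from two random variables whose Kolmogorov distance tends to zero. Moreover,*
$$\sup\big\{|M^*(y,b)-M^*(y,b')|:(y,b),(y,b')\in R_n^+,\ |b-b'|\le C\log n/n\big\}=o_P(L_n^{-1/2}).\tag{9}$$

## 4. Discussion of the Results and Their Use

**Individual rates vs. the worst rate in the range.** In (1), the bias of the largest pair is added to the stochastic error of the smallest one. Theorem 1 avoids this loss.

**Corollary 1.** *In setting (a), suppose that Assumption 1 holds, $c\le g\le C$ near $S$, $k_2/n\to0$, $l_2/n\to0$ and $k_1l_1/(n\log n)\to\infty$. Then*
$$\max_{k_1\le k\le k_2}\max_{l_1\le l\le l_2}\frac{\sup_{y\in S}|\tilde f_{k,l}(y|x)-f(y|x)|}{\zeta_x^{-1}(k/n)^{\beta_1}+(l/n)^{\beta_2}+\sqrt{n\log n/(kl)}}=O_{a.co.}(1).$$
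*With $\log(n/l)+\log\log3k$ in place of $\log n$, the maximum is $O_P(1)$.*

**Proof.** Both $k_1/\log n$ and $l_1/\log n$ diverge. Proposition 1 gives $V_0\le C/k$, hence $V_{1/2}\le C/\sqrt k$ and $\sum|w_i|\le C$. Apply Lemma 2 and Theorem 1, first with $t=2\log n$ and then with $t$ fixed. □

This contains (1), without the measurability and entropy assumptions of [1] or its local expansion of $f$. The conditions $\int H=1$ and $c\le g\le C$ are not listed in [1]. Its proof uses the first for the bias, and uses $b_l\asymp l/n$, which the second provides.

**Exact size vs. upper bound.** Theorem 2 identifies the last term of (1).

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold and $\liminf l_2/l_1>1$. In setting (a) under (6), or in setting (b) under (7),*
$$\max_{k,l}\sup_{y\in S}|\tilde f_{k,l}-\bar f_{k,l}|=(2+o_P(1))\,\|H\|_2\Big(c_K\max_{y\in S}f(y|x)g(y)\Big)^{1/2}\max_k\frac{\lambda_k}{\sqrt k}\ \sqrt{\frac{n\log(n/l_1)}{l_1}} .$$

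**Proof.** We have $T_n=(1+o_P(1))\sqrt{2\Lambda_n}$. Multiplying by the maximum of $\hat\sigma_{k,l}$, evaluated by Lemma 2 and Proposition 1, gives the upper bound.

For the lower bound, apply Theorem 2 to the single weight vector of largest norm, regarded as a vector on the $k_2$ nearest curves. Take $l\in[l_1,(1+\epsilon)l_1]$ and a short subinterval of $S$ containing a maximizer of $f(\cdot|x)g$. On this range, $\hat\sigma_{k,l}$ is within a factor arbitrarily close to one of its maximum. □

In setting (a), the stochastic term of (1) therefore has the exact order, and we have its constant.

In setting (b), the factor $\lambda_k$ diverges. For example, let $\zeta_x(r)\sim cr^{\alpha'}\exp(-c'r^{-\alpha})$. Then $a(r)=r^{1+\alpha}/(c'\alpha)$ and $\lambda_k\sim\alpha\log(n/k)$. If $k_1\le\sqrt n$, the stochastic error is of strictly larger order than the last term of (1). The reason is that the neighbors lie in a thin shell, from which the fitted line is extrapolated to distance zero. The bias bound (4) is inflated in the same way, and we do not claim that it vanishes for every Gaussian design.

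**Confidence bands vs. consistency.** The next statement covers cross-validation and every other selection rule within the range.

**Corollary 3.** *Under Assumptions 1–4, let $(\hat k,\hat l)\in[k_1,k_2]\times[l_1,l_2]$ be any data-driven choice, possibly depending on $(x,y)$. For $\alpha\in(0,1)$, put $t_\alpha=-\log(-\log(1-\alpha))$. With probability at least $1-\alpha-o(1)$,*
$$|\tilde f_{\hat k,\hat l}(y|x)-f(y|x)|\le B_{\hat k,\hat l}(y|x)+\hat\sigma_{\hat k,\hat l}(y|x)\,(u_n+t_\alpha/v_n)\quad\text{for all }x\in\mathcal C_n,\ y\in S.$$
*If $v_n\sup_{x,k,l,y}B_{k,l}/\hat\sigma_{k,l}\to0$ in probability, then Theorem 2 holds with $f$ in place of $\bar f$. The term $B$ can then be dropped, and the simultaneous coverage over all $(k,l)$ tends to $1-\alpha$.*

This follows at once from Theorem 2 and (4).

## 5. Conclusions and Perspectives

We have replaced the UNN upper bound for the L-L-k-N-N estimator by a design-free inequality and, under Assumptions 1–4, by an exact limit law. The law is also uniform over finitely many conditioning curves.

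Several questions remain. In setting (a), the limit law uses $k_1l_1\gg n\log^5n$, whereas Corollary 1 needs only $k_1l_1\gg n\log n$. We do not claim that the exponent 5 is optimal. The bias is bounded but not evaluated exactly. We have not studied the finite-sample accuracy of the Gumbel approximation. Extensions to dependent curves, and to large sets of curves in an infinite-dimensional design, would also be of interest.

## 6. Proofs of the Intermediate Results

We use three standard facts about a standard Gaussian vector $\xi$ [20]. Here $\Phi$ is the normal distribution function and $\bar\Phi=1-\Phi$.

- *Concentration.* If a set $\mathcal E$ of unit vectors has width $\mu$, then $P(\max_{\mathcal E}|\langle e,\xi\rangle|>v)\le e^{-(v-\mu)^2/2}$ for $v\ge\mu$.
- *Ehrhard's inequality.* For a closed convex set $A$, the function $v\mapsto\Phi^{-1}(P(\xi\in vA))$ is concave on $(0,\infty)$.
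- *Hypercontractivity.* If $\xi'=r\xi+\sqrt{1-r^2}\,\xi''$ with $\xi''$ an independent copy of $\xi$, and $A=-A$, then $P(\xi\in A,\xi'\in A)\le P(\xi\in A)^{2/(1+|r|)}$.

We also use the following special case of Theorem 3.1 and Proposition 3.2 of [15]. Let $U$ be a sum of $m\ge2$ independent centered vectors in $\mathbb R^p$, $p\ge2$, whose coordinates are bounded by $\varepsilon$. Suppose that the coordinates of $U$ have variances in $[1/2,2]$. Let $G$ be centered Gaussian, with covariance entries within $\Delta$ of those of $U$. Then
$$\sup_t\big|P(\|U\|_\infty\le t)-P(\|G\|_\infty\le t)\big|\le C\big\{(\varepsilon^2\log^5(pm))^{1/4}+\sqrt\Delta\,\log p\big\}.\tag{10}$$

**Proof of Lemma 1.** Given the design, the $Y_i$ concerned are independent with uniformly bounded densities. For integers $m,q\ge0$ and an interval $I$ of length $3\cdot2^{-m}$, put
$$Z_j=\sup_z\Big|\sum_{i\le j}\Big(1_{\{Y_i\in I,\,Y_i\le z\}}-\int_{I\cap(-\infty,z]}f_i\Big)\Big| .$$
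Let $N$ be the largest $j\le2^q$ with $D_j\le r_0$. Let $n_I$ count the $i\le N$ with $Y_i\in I$, so that $En_I\le v:=C2^{q-m}$.

After symmetrization, the supremum over $z$ is the maximum of a simple random walk with $n_I$ steps. Lévy's inequality gives, for $0<\lambda\le1$,
$$Ee^{\lambda Z_N}\le4Ee^{2\lambda^2n_I}\le4e^{7\lambda^2v}.$$
The sequence $(Z_j)$ is a submartingale. Doob's inequality with $\lambda=\min(1,\sqrt{s/v})$ yields
$$P\Big(\max_{j\le N}Z_j\ge8(\sqrt{vs}+s)\Big)\le4e^{-s}.$$

For each $m$, there are $C2^m$ such intervals with the property that every $[y-b,y+b]$, with $y\in S$ and $b\le2^{-m}$, lies in one of them. Take $s=t+2m+2\log(q+1)+C'$, with $C'$ large. The probabilities then sum to at most $e^{-t}$ over all $(m,q,I)$.

Given $j$ and $b$, choose $q,m$ with $2^{q-1}<j\le2^q$ and $2^{-m-1}<b\le2^{-m}$. Then $v\le Cjb$ and $s\le CL$. On $I$, the function $z\mapsto H((y-z)/b)$ is a difference of two bounded monotone functions, each a mixture of indicators of intervals. Hence $|S_j(y,b)|\le CZ_j$. □

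**Proof of Lemma 2.** Apply Bernstein's inequality to the $O(n^2)$ intervals near $S$ with endpoints in $n^{-1}\mathbb Z$, and then use monotonicity. With probability at least $1-n^{-2}$, every interval $I$ near $S$ satisfies
$$\big|\#\{i:Y_i\in I\}-nP(Y\in I)\big|\le C\big(\sqrt{n|I|\log n}+\log n\big).$$
Taking $I=[y-b,y+b]$ gives the bounds on $b_l(y)$. The inequality also shows that every such interval of length $C\log n/n$ contains an observation, which bounds the gaps. □

**Proof of Lemma 3.** Put $s_n^2=2(\Lambda_n+\log m_n)$. It suffices to consider subsequences along which $\log m_n/s_n^2\to\kappa$. Assumption 4 ensures that $\kappa<1/2$. Orthogonality and concentration give, for $v\ge\mu_n$,
$$1-(1-2\bar\Phi(v))^{m_n}\le\Psi_n(v)\le J_ne^{-(v-\mu_n)^2/2}.$$
Hence $s_n^{-2}\log\Psi_n(ts_n)\to\kappa-t^2/2$ for $t>\sqrt{2\kappa}$. Since $\Lambda_n/s_n^2\to1/2-\kappa$, we obtain $u\sim s_n$ and the first part of (8).

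By Ehrhard's inequality, $\varphi_n=\bar\Phi^{-1}\circ\Psi_n$ is concave. The preceding limit says that $\varphi_n(ts_n)/s_n\to\sqrt{t^2-2\kappa}$. When concave functions converge to a differentiable limit, their one-sided derivatives converge locally uniformly. Therefore
$$\varphi_n(u+z/u)-\varphi_n(u)=\frac{z+o(1)}{u\sqrt{1-2\kappa}}=\frac{z+o(1)}{\varphi_n(u)} .$$
The asymptotics of the normal tail now give the second part of (8). □

**Proof of Lemma 4.** Write $\Psi=\Psi_n$ and $r(\theta,\theta')=\int\psi_\theta\psi_{\theta'}$. The map $\theta\mapsto\psi_\theta$ is continuously differentiable into $L^2$, and its partial derivatives have Gram matrix $\Sigma/b^2$.

The matrix $\Sigma$ is nonsingular. Indeed, a linear relation between $H'$ and $H/2+zH'$ would make $H$ constant, or a multiple of $|z-z_0|^{-1/2}$ on each side of some $z_0$. Comparing supports shows also that $|r(\theta,\theta')|<1$ for $\theta\ne\theta'$. Consequently,
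$$c|\theta-\theta'|^2\le1-|r(\theta,\theta')|\le C|\theta-\theta'|^2\quad\text{on }\Theta .\tag{11}$$

Fix $\theta$, and let $e^*\in\pm\mathcal E_n$ satisfy $\langle e^*,\xi(\theta)\rangle=M(\theta)$. Then
$$M(\theta')\ge Z(\theta'):=\langle e^*,\xi(\theta')\rangle=r(\theta,\theta')M(\theta)+\omega(\theta').\tag{12}$$
The coordinates of $\xi(\cdot)$ are independent copies of one field. Hence $\omega$ is independent of $\xi(\theta)$, and is centered Gaussian with covariance $r(\theta',\theta'')-r(\theta,\theta')r(\theta,\theta'')$.

*Step 1: exceedances on a grid.* Fix $\delta>0$. Let $N$ count the points of $\mathcal G_0=\Theta\cap(\delta/u)\mathbb Z^2$ at which $M>u$. Then
$$P(N\ge1)=\Psi(u)\sum_{\theta\in\mathcal G_0}E[1/N\mid M(\theta)>u].\tag{13}$$

Let $\theta\in\mathcal G_0$ tend to an interior point $(y_0,b_0)$, and put $\Sigma_0=\Sigma/b_0^2$. By (8), the conditional law of $u(M(\theta)-u)$ given $M(\theta)>u$ tends to that of a standard exponential variable $\mathsf E$. By (12), the conditional finite-dimensional laws of $u(Z(\theta+z/u)-u)$ tend to those of
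$$\mathsf E+z^\top\Sigma_0^{1/2}\chi-z^\top\Sigma_0z/2,\tag{14}$$
where $\chi$ is a standard normal vector in $\mathbb R^2$, independent of $\mathsf E$.

We next show that $Z$ accounts for almost all exceedances of $M$. Fix $z$, and put $\theta'=\theta+z/u$, $r=r(\theta,\theta')$ and $s^2=z^\top\Sigma_0z$. With $\mathcal N$ standard normal,
$$P(Z(\theta')>u)=E\,\Psi\Big(\frac{u-\sqrt{1-r^2}\,\mathcal N}r\Big).$$
The argument of $\Psi$ is $u+(s^2/2-s\mathcal N+o(1))/u$. By (8) and Fatou's lemma,
$$\liminf P(Z(\theta')>u)/\Psi(u)\ge Ee^{s\mathcal N-s^2/2}=1 .$$
But $Z(\theta')\le M(\theta')$ and $P(M(\theta')>u)=\Psi(u)$. It follows that
$$P\big(Z(\theta')\le u<M(\theta')\big)=o(\Psi(u)).\tag{15}$$

For distant points, hypercontractivity, (8) and (11) give
$$P\big(M(\theta+z/u)>u\mid M(\theta)>u\big)\le\Psi(u)^{(1-|r|)/2}\le e^{-c|z|^2},\tag{16}$$
whenever $\theta+z/u\in\Theta$. This bound is summable over $z\in\delta\mathbb Z^2$.

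Use (14) and (15) for $|z|\le R$, use (16) for $|z|>R$, and let $R\to\infty$. The conditional law of $N$ tends to that of $N_\delta$, the number of $z\in\delta\mathbb Z^2$ at which (14) is positive. Bounded convergence in (13) gives
$$\frac{P(N\ge1)}{u^2\Psi(u)}\longrightarrow I_\delta:=\int_\Theta E\frac1{\delta^2N_\delta}\,dy_0\,db_0 .$$

The set where (14) is positive is an ellipse containing the origin. Its area is $2\pi Gb_0^2/c_H$, where $G=\mathsf E+|\chi|^2/2$. The variable $G$ has the Gamma(2) law, so $E(1/G)=1$. As $\delta\to0$, $\delta^2N_\delta$ tends to this area.

Moreover, $\delta^2N_\delta\ge cG$. For $G\le C\delta^2$ this follows from $N_\delta\ge1$. Otherwise it follows because the ellipse contains a disc of radius $c\sqrt G$. Dominated convergence yields
$$I_\delta\to I_0:=\frac{c_H}{2\pi}\int_\Theta\frac{dy\,db}{b^2}\qquad(\delta\to0).$$
This proves the required lower bound.

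*Step 2: from the grid to the rectangle.* Fix $\epsilon>0$. Put $\mathcal G_j=\Theta\cap(2^{-j}\delta/u)\mathbb Z^2$ and $t_j=u+\epsilon(1-2^{-j/2})/u$.

Suppose that $N=0$ but $\sup_\Theta M>u+\epsilon/u$. Consider the first $j\ge1$ with $\max_{\mathcal G_j}M>t_j$. Some $\theta\in\mathcal G_j$ and its nearest point $\theta'\in\mathcal G_{j-1}$ then satisfy $M(\theta)>t_j$ and $M(\theta')\le t_{j-1}$. By (11) and (12), if $\delta^2/\epsilon$ is small,
$$\omega(\theta')\le t_{j-1}-r(\theta,\theta')t_j\le-c\epsilon2^{-j/2}/u .$$
The variable $\omega(\theta')$ is independent of $M(\theta)$ and has variance at most $C\delta^24^{-j}/u^2$. Since $|\mathcal G_j|\le C4^ju^2/\delta^2$, the event considered has probability at most
$$Cu^2\Psi(u)\,\delta^{-2}\sum_{j\ge1}4^j\exp(-c\epsilon^22^j/\delta^2).$$
The coefficient of $u^2\Psi(u)$ tends to zero with $\delta$. Hence
$$\limsup\frac{P(\sup_\Theta M>u+\epsilon/u)}{u^2\Psi(u)}\le I_0 .$$
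Apply this at the regular level $u-\epsilon/u$, use (8), and let $\epsilon\to0$. □

**Proof of Lemma 5.** The law of $M$ is invariant under $(y,b)\mapsto(y_0+sy,sb)$ for $s>0$. Its restrictions to parameter sets with disjoint windows $[y-b,y+b]$ are independent.

Pass to a subsequence along which $l_2/l_1\to\rho\in(1,\infty]$. Put
$$\pi_n=\frac{c_H}{2\pi}u^2\Psi_n(u),\qquad\Omega_n=\int_S\frac{dy}{b^*_{l_1}(y)}=\frac{2nP(Y\in S)}{l_1}.$$
Then $\Omega_n\pi_n\to\tau':=\tau/(1-1/\rho)$.

Fix $T>0$ and $0<q<Q$. Starting from $y_0=\min S$, set $s_i=b^*_{l_1}(y_i)$ and $y_{i+1}=y_i+(T+3Q)s_i$, until $S$ is covered. This takes $(1+o(1))\Omega_n/(T+3Q)$ steps. On $[y_i,y_{i+1}]\cap S$, we have $b^*_{l_1}(y)/s_i\to1$ uniformly in $i$.

For large $n$, the rectangles $\Theta_i=[y_i,y_i+Ts_i]\times[qs_i,Qs_i]$ have disjoint windows. By Lemma 4,
$$P\Big(\sup_{\cup_i\Theta_i}M\le u\Big)\to\exp\Big\{-\tau'\frac T{T+3Q}\Big(\frac1q-\frac1Q\Big)\Big\}.\tag{17}$$
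If $1<q<Q<\rho$, all these rectangles except possibly the last lie in $R_n^\pm$. Letting $T\to\infty$, and then $q\downarrow1$ and $Q\uparrow\rho$, gives $\limsup P(\sup_{R_n^\pm}M\le u)\le e^{-\tau}$.

For the reverse inequality, take $q<1$. Take $Q>\rho$ if $\rho$ is finite, and $Q$ large otherwise. The region $R_n^\pm$ is covered by the $\Theta_i$ and by two further sets.

- The gaps $[y_i+Ts_i,y_{i+1}]\times[qs_i,Qs_i]$. By Lemma 4, their total exceedance probability is at most $3Q\tau'/(q(T+3Q))+o(1)$.
- When $\rho=\infty$, the set $S\times[cQl_1/n,1]$. Dividing the range of $b$ dyadically, we cover it by $Cn/(Ql_1)$ images of $[0,1]\times[1,2]$. Its exceedance probability is at most $C/Q$ for large $n$.

Subtract these bounds from (17). Let $T\to\infty$, and then $q\uparrow1$ and $Q\to\rho$. □

**Proof of Lemma 6.** Put $p_n=k_2N_n=e^{L_n}$. Both regions lie in a rectangle $S\times[cl_1/n,Cl_2/n]$, on which $b\ge1/k_2$ by (5). On this rectangle,
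$$\|\psi_\theta-\psi_{\theta'}\|_2\le C\frac n{l_1}|\theta-\theta'|,\qquad\|\psi_\theta-\psi_{\theta'}\|_\infty\le C\Big(\frac n{l_1}\Big)^{3/2}|\theta-\theta'| .\tag{18}$$

Choose a net in $R_n^\pm$ of mesh $p_n^{-4/\beta_2}$, with at most $p_n^C$ points. Since $\|e\|_1\le\sqrt{k_2}$, (18) and Assumptions 1 and 2 give $|M^*(\theta)-M^*(\theta')|\le Ck_2^2|\theta-\theta'|^{\beta_2}$. Restricting $M^*$ to the net thus changes its supremum by $O(p_n^{-2})$.

For the Gaussian field, Dudley's entropy bound and (18) bound the expected change by $Cp_n^{-3}\sqrt{L_n}$ for each $e$. There are at most $p_n$ vectors $e$, so this change is negligible too.

On the net, the maximum of $M^*$ is the sup-norm of a sum of at most $p_n$ independent centered vectors, with coordinates bounded by $C\varepsilon_n$. Two coordinates of the sum, indexed by $(x,k,\theta)$ and $(x',k',\theta')$, have covariance
$$\sum_ie_ie_i'\,\frac{\int\psi_\theta\psi_{\theta'}f_i-\int\psi_\theta f_i\int\psi_{\theta'}f_i}{\sqrt{f(y|x)f(y'|x')}},$$
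where $e,e'$ are the corresponding unit weight vectors.

If $e_ie'_i\ne0$ and $\psi_\theta(z)\psi_{\theta'}(z)\neq0$, then $f_i(z)$ is within $C\Delta_n$ of both $f(y|x)$ and $f(y'|x')$. The product of the two means is $O(l_2/n)$. Also $\sum|e_ie_i'|\le1$ and $\int|\psi_\theta\psi_{\theta'}|\le1$. The covariance is therefore
$$\langle e,e'\rangle\,r(\theta,\theta')+O(\Delta_n),$$
and its first term is the covariance of the Gaussian field. By (10) and Assumption 3, the Kolmogorov distance between the two maxima on the net tends to zero.

It remains to prove (9). The two points there have the same $y$, so we may ignore the bounded factor $f(y|x)^{-1/2}$. Replace them by their nearest points $\theta,\theta'$ in the net of $R_n^+$, and put $\delta_n=\log n/l_1+p_n^{-3}$.

By (18), $\sum_ie_i(\psi_\theta-\psi_{\theta'})(Y_i)$ has variance at most $C\delta_n^2$, and its terms are bounded by $C\delta_n\varepsilon_n$. Bernstein's inequality, with a union bound over $p_n^C$ choices, shows that the maximum of these sums, after centering, is
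$$O_P\big(\delta_n(\sqrt{L_n}+\varepsilon_nL_n)\big)=O_P(\delta_n\sqrt{L_n}).$$
This is $o_P(L_n^{-1/2})$ by (5). □

**Proof of Proposition 1.** In settings (a) and (b), write $\zeta=\zeta_x$ and $D_i=\zeta^{-1}(U_i)$, where the $U_i$ are uniform order statistics. For each $k$, the ratios $U_i/U_k$, $i<k$, are again uniform order statistics.

Fix $\epsilon>0$, and apply the Dvoretzky–Kiefer–Wolfowitz and Chernoff inequalities [21] with a union bound over $k$. Outside an event of probability $C_\epsilon e^{-c_\epsilon k_1}$, for all $k\ge k_1$, the empirical distribution function of $(U_i/U_k)_{i\le k}$ is within $\epsilon$ of the uniform one, and $k/(2n)\le U_k\le2k/n$.

We also note that summation by parts bounds the width of $\mathcal E_n$ by
$$\max_k\frac{V_{1/2}(w_{x,k})}{\|w_{x,k}\|_2}\;E\max_{j\le k_2}\frac{|\xi_1+\dots+\xi_j|}{\sqrt j}\le C\sqrt{\log\log3k_2}\ \max_k\frac{V_{1/2}(w_{x,k})}{\|w_{x,k}\|_2}.\tag{19}$$
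The last step uses Lévy's inequality on dyadic blocks.

*Setting (a).* The function $\zeta^{-1}$ is regularly varying with index $1/\gamma$. Thus $h_k\le C\zeta^{-1}(k/n)$, and $s_i:=D_i/h_k=(U_i/U_k)^{1/\gamma}+o(1)$ uniformly. The empirical distribution function of the $s_i$ is then uniformly close to $s^\gamma$. Formula (3) reads
$$kw_i=\frac{K(s_i)(\hat\nu_2-\hat\nu_1s_i)}{\hat\nu_0\hat\nu_2-\hat\nu_1^2},\qquad\hat\nu_j=\frac1k\sum_{i\le k}K(s_i)s_i^j .\tag{20}$$
Since $K$ has bounded variation, the empirical means of $K(s)s^j$ and $K(s)^2s^j$ are close to their limits. Also $\nu_0\nu_2>\nu_1^2$. This gives $k\|w\|_2^2\to c_K$ and $V_0\le C/k$, proving part 1.

It follows that $\|e\|_\infty^2\le C/k_1$ and $V_{1/2}\le C\|w\|_2$. Under (6), $\Delta_n\le n^{-c}$ and $\Lambda_n\asymp\log n$. Assumption 3 follows, and (19) gives Assumption 4 with $m_n=J_n=1$.

*Setting (b).* The limit in (b) is positive for every $v$, so $r/a(r)\to\infty$ and $\min_k\lambda_k\to\infty$. Put $z_i=(h_k-D_i)/a(h_k)$. Then
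$$U_i/U_k=\zeta(h_k-z_ia(h_k))/\zeta(h_k).$$
Hence the empirical law of the $z_i$ tends to the standard exponential law, uniformly in $k$, and $z_i\le C(1+\log(U_k/U_i))$.

Daniels's identity [21] states that $P(\min_inU_i/i\le s)=s$ for $0<s<1$. It follows that $z_i\le O_P(1)\log(ek/i)$, uniformly in $i$ and $k$. All powers of the $z_i$ are therefore uniformly integrable.

The weight $p_i$ is proportional to $z_i^pK_0(1-z_i/\lambda_k)$. So the mean $\bar z$ and variance $s_z^2$ of the $z_i$ under $(p_i)$ both tend to $p+1$. Formula (3) becomes $w_i=p_i\{1+(\lambda_k-\bar z)(z_i-\bar z)/s_z^2\}$. Therefore
$$\frac{kw_i}{\lambda_k}=z_i^p\,\frac{K_0(1-z_i/\lambda_k)}{K_0(1)}\,(\alpha_kz_i-\alpha'_k),\qquad\alpha_k\to\frac1{\Gamma(p+2)},\quad\alpha_k'\to\frac1{\Gamma(p+1)},$$
uniformly in probability. This gives
$$\frac{k\|w\|_2^2}{\lambda_k^2}\to\int_0^\infty\frac{z^{2p}(z-p-1)^2}{\Gamma(p+2)^2}e^{-z}\,dz=c_K .$$

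The expression for $kw_i/\lambda_k$, as a function of $z_i$, has variation at most $C(1+z)^{p+1}$ on $[0,z]$ for $z\le\lambda_k$. Hence
$$\sum_{i\ge j}|w_i-w_{i+1}|\le O_P(1)\,\frac{\lambda_k}k\log^{p+1}(ek/j).$$
Taking $j=1$ gives $\|e\|_\infty^2=O_P(\log^{2p+2}(k_2)/k_1)$. Summing against $\sqrt j-\sqrt{j-1}$ gives $V_{1/2}=O_P(\|w\|_2)$. Under (7), $\Lambda_n\asymp L_n\asymp\log k_1$, and Assumptions 3 and 4 follow as in (a).

*Setting (c).* Put $r_k=(k/n)^{1/\gamma}$. Comparing the probabilities of disjoint balls shows that $\mathcal C$ has an $r$-net of size $Cr^{-\gamma}$. It also shows that a subset of $\mathcal C$ of diameter $Cr$ has an $\epsilon r$-net of size $C\epsilon^{-\gamma}$.

Apply Chernoff's inequality to balls with dyadic radii, centered on an $n^{-1/\gamma}$-net. For each fixed $\epsilon>0$, with probability tending to one,
$$cnr^\gamma\le\#\{i:d(x,X_i)\le r\}\le Cnr^\gamma\qquad(x\in\mathcal C,\ \epsilon r_{k_1}\le r\le r_0/4),$$
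where $c,C$ do not depend on $\epsilon$. Thus $h_k(x)\asymp r_k$.

For a small fixed $\epsilon'$, at least $ck$ of the $s_i$ lie in $[0,\epsilon']$, and at least $ck$ lie in $(2\epsilon',1/2]$. The denominator in (20) is therefore bounded below. So $\|e\|_\infty^2\le C/k_1$, and Assumption 3 follows from (6).

The functions $K(s)s^j$, extended by zero beyond 1, are Lipschitz. For $k,k'$ in the same dyadic block, (20) shows that the corresponding unit vectors satisfy
$$\|e-e'\|_2\le C\big(d(x,x')+|h_k(x)-h_{k'}(x')|\big)/r_k .$$

Take a maximal $C_1r_{k_1}$-separated subset of $\mathcal C_n$, with $C_1$ large, and call its size $m_n$. Then $m_n\le Cn/k_1$. The weight vectors at these curves with $k=k_1$ have disjoint supports, so they are orthogonal.

Group the pairs $(x,k)$ by the nearest point of this subset and the dyadic block of $k$. There are $J_n\le Cm_n\log n$ groups. Each has $\epsilon$-covering number at most $C\epsilon^{-\gamma-1}$, and hence bounded width by Dudley's bound. Assumption 4 follows.

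*Part 3.* Put $F(s)=\zeta(\sqrt s)$ for $s\ge0$, and $F=0$ on the negative axis. Both $F$ and $\zeta$ are log-concave, because Gaussian measures are [20].

For $m\ge2$, write $\|X-x\|^2=W+R$, where $W$ is the contribution of the first $m$ principal coordinates. The variables $W$ and $R$ are independent. The variable $W$ has a positive density on $(0,\infty)$, and $P(W\le s)\sim c_ms^{m/2}$ as $s\to0$. So $F$ is continuous and strictly increasing on $[0,\infty)$, and
$$F(s)\sim c_mE(s-R)_+^{m/2}\qquad(s\to0).$$
The power $2/m$ of the right-hand side is a convex function of $s$.

Define $\delta(s)$ by $F(s-\delta(s))=F(s)/e$. Let $\varphi$ be a subsequential pointwise limit, as $s\to0$, of the monotone functions $v\mapsto F(s-v\delta(s))/F(s)$ on $[0,\infty)$. Then $\varphi$ is log-concave, and $\varphi^{2/m}$ is convex for every $m$. Letting $m\to\infty$ shows that $\varphi$ is also log-convex. Since $\varphi(0)=1$ and $\varphi(1)=1/e$, we have $\varphi(v)=e^{-v}$. In particular, $\delta(s)/s\to0$.

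Take $a(r)=\delta(r^2)/(2r)$. Then $(r-va(r))^2=r^2-(v+o(1))\delta(r^2)$, which gives the limit in (b). For $v\ge1$ and small $r$, log-concavity bounds the ratio in (b) by $\{\zeta(r-a(r))/\zeta(r)\}^v\le e^{-v/2}$. □

## References

1. Almanjahie, I.M.; Kaid, Z.; Laksaci, A.; Rachdi, M. Estimating the conditional density in scalar-on-function regression structure: k-N-N local linear approach. *Mathematics* **2022**, 10, 902.
2. Ferraty, F.; Vieu, P. *Nonparametric Functional Data Analysis*; Springer, 2006.
3. Barrientos-Marin, J.; Ferraty, F.; Vieu, P. Locally modelled regression and functional data. *J. Nonparametr. Stat.* **2010**, 22, 617–632.
4. Demongeot, J.; Laksaci, A.; Madani, F.; Rachdi, M. Local linear estimation of the conditional density for functional data. *C. R. Math.* **2010**, 348, 931–934.
5. Kara-Zaitri, L.; Laksaci, A.; Rachdi, M.; Vieu, P. Data-driven kNN estimation in nonparametric functional data analysis. *J. Multivar. Anal.* **2017**, 153, 176–188.
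6. Bouzebda, S.; Nezzal, A. Uniform consistency and uniform in number of neighbors consistency for nonparametric regression estimates and conditional U-statistics involving functional data. *Jpn. J. Stat. Data Sci.* **2022**, 5.
7. Almanjahie, I.M.; Bouzebda, S.; Kaid, Z.; Laksaci, A. The local linear functional kNN estimator of the conditional expectile: uniform consistency in number of neighbors. *Metrika* **2024**, doi:10.1007/s00184-023-00942-0.
8. Matsuoka, D.H.; Torrent, H.S. Strong consistency of the local linear estimator for a generalized regression function with dependent functional data. arXiv:2603.04690.
9. Portier, F. Nearest neighbor empirical processes. arXiv:2110.15083.
10. Varron, D.; Van Keilegom, I. Uniform in bandwidth exact rates for a class of kernel estimators. arXiv:1201.5507.
11. Bickel, P.J.; Rosenblatt, M. On some global measures of the deviations of density function estimates. *Ann. Stat.* **1973**, 1, 1071–1095.
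12. Armstrong, T.B.; Kolesár, M. A simple adjustment for bandwidth snooping. *Rev. Econ. Stud.* **2018**, 85, 732–765.
13. Armstrong, T.B.; Chan, H.P. Multiscale adaptive inference on conditional moment inequalities. *J. Econom.* **2016**, 194, 24–43.
14. Chernozhukov, V.; Chetverikov, D.; Kato, K. Anti-concentration and honest, adaptive confidence bands. *Ann. Stat.* **2014**, 42, 1787–1818.
15. Chernozhukov, V.; Chetverikov, D.; Kato, K.; Koike, Y. High-dimensional data bootstrap. *Annu. Rev. Stat. Appl.* **2023**, 10. Numbering as in arXiv:2205.09691.
16. Piterbarg, V.I. *Asymptotic Methods in the Theory of Gaussian Processes and Fields*; AMS, 1996.
17. Aldous, D. *Probability Approximations via the Poisson Clumping Heuristic*; Springer, 1989.
18. Taylor, J.E. A Gaussian kinematic formula. *Ann. Probab.* **2006**, 34, 122–158.
19. Mas, A. Representation of small ball probabilities in Hilbert space and lower bound in regression for functional data. arXiv:0901.0264.
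20. Bogachev, V.I. *Gaussian Measures*; AMS, 1998.
21. Shorack, G.R.; Wellner, J.A. *Empirical Processes with Applications to Statistics*; Wiley, 1986.
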